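\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\Lnk}{\vec{L}(n,k)}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the connectivity theorem\\ for many-action games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Call a game connected if it has pure Nash equilibria and each of them can be reached by best responses from each non-equilibrium profile. For $n\geq3$ players, Johnston, Savery, Scott and Tarbush found the limit, as the number $k$ of actions grows, of the fraction of connected games among generic games with a pure Nash equilibrium. We give a short proof of their theorem, and of the Poisson limit behind it, which works uniformly in $n\geq3$. The original proof builds a large strongly connected component and joins profiles to it by a series of exploration processes. We replace that construction by one expectation bound and an entropy calculation.
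\end{abstract}

\section{Introduction}

Players who repeatedly switch to best responses can only find an equilibrium to which some best-response path leads. In the worst case, no simple adaptive dynamic is sure to find a pure Nash equilibrium \citep{HM06}, so it is natural to ask which paths exist in a typical game. \citet*{JSST23} showed that, when there are far more players than actions, almost every generic game with a pure Nash equilibrium is \emph{connected}: such paths lead from all non-equilibrium profiles to all pure equilibria. The same authors then settled the case of $n\geq 3$ players and $k\to\infty$ actions \citep{JSST26}. There the connected fraction tends to an explicit constant slightly below~$1$.

Here we give a simpler proof of the second result. The constant comes from a branching process, which describes the first steps of a backward search from an equilibrium. The difficulty is to show that a search which does not die out early goes on to find \emph{every} non-equilibrium profile. We prove this without constructing any paths. Instead we attach a weight to the set of profiles that cannot reach the equilibrium. For a simple reason, this weight has mean at most~$1$. On the other hand, an entropy inequality shows that the weight of a set is large unless the set consists of isolated profiles or contains nearly everything. Markov's inequality does the rest.

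\paragraph*{Roadmap} The rest of this section gives the definitions, the results for games, and the earlier work that we draw on. Section~\ref{sec:random} restates the problem for a random directed graph, and Section~\ref{sec:overview} reduces it to three lemmas. These are proved in Sections~\ref{sec:small} and~\ref{sec:large}, from the standard facts in Section~\ref{sec:prelim}. The new argument is in Section~\ref{sec:large}.

\subsection{Model}

We use the model of \citet{JSST26}. There are $n$ players, each with action set $[k]=\{1,\dots,k\}$, and a \emph{game} gives each player a complete and transitive preference relation on the set $[k]^n$ of \emph{profiles}. The game is \emph{generic} if no player is indifferent between two profiles that differ only in that player's action. The \emph{best-response graph} of a generic game has vertex set $[k]^n$. It has an edge $x\to y$ if $x$ and $y$ differ in exactly one coordinate $i$, and $y$ is player $i$'s favourite among the $k$ profiles that agree with $x$ outside coordinate~$i$.

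The pure Nash equilibria are the \emph{sinks} of this graph, that is, the vertices with no outgoing edge. We say that $x$ can \emph{reach} $y$ if there is a directed path, possibly of length zero, from $x$ to $y$. The game is \emph{connected} if there is a sink and each non-sink can reach each sink. Among the generic games with $n$ players, $k$ actions and at least one pure Nash equilibrium, let $\rho(n,k)$ be the fraction that are connected.

\subsection{Results on game connectivity}

Write $\eta_\lambda$ for the extinction probability of a Galton--Watson process with one ancestor and offspring distribution $\Poi(\lambda)$. It is the least positive root of $\eta=e^{\lambda(\eta-1)}$. Put
\[
p_n=(\eta_{n-1})^n
\qquad\text{and}\qquad
\zeta_n=1-\frac{e^{-p_n}(1-e^{p_n-1})}{1-e^{-1}}.
\]
For $n\geq3$ we have $\eta_{n-1}\leq\eta_2<1$, so $p_n$ and $\zeta_n$ tend to $0$ as $n\to\infty$.

\begin{theorem}\label{thm:games}
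As $k\to\infty$, we have $\rho(n,k)\to1-\zeta_n$, uniformly in $n\geq3$.
\end{theorem}

For fixed $n$ this is Theorem~1 of \citet{JSST26}, where $p_n$ is called $\lambda_n$. Their Theorem~2 combines the many-action and many-player results, and we recover it in the same way.

\begin{corollary}\label{cor:inf}
As $n\to\infty$, we have $\inf_{k\geq2}\rho(n,k)\to1$.
\end{corollary}

\begin{proof}
Given $\varepsilon>0$, Theorem~\ref{thm:games} provides $k_0$ such that $\rho(n,k)\geq1-\zeta_n-\varepsilon$ for all $k>k_0$ and $n\geq3$. For the remaining values of $k$ we use \citet[Theorem~1]{JSST23}: there are $c,\delta>0$ such that $\rho(n,k)\geq1-e^{-cn}$ whenever $2\leq k\leq\delta\sqrt{n/\log n}$.
\end{proof}

This corollary is the only place where we use a result from either of these two papers. In particular, the proof of Theorem~\ref{thm:games} depends on neither.

\subsection{Implications for adaptive dynamics}

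In a connected generic game, every profile can reach an equilibrium. The best-response dynamic with inertia therefore converges almost surely to a pure Nash equilibrium from any starting profile \citep{Young04}. As \citet{JSST26} point out, the results above thus bound from below the fraction of games in which this dynamic succeeds.

\subsection{Related work}

The closest work is \citet{JSST26}, and our contribution is the proof rather than the statement. We keep their random graph model, their division of sinks according to the size of the backward search, and their use of a branching process and factorial moments to count the two kinds. Lemma~\ref{lem:branching} below is a condensed form of their Section~5. Their Sections~6--9 find long cycles in two-player subgames, link these cycles into one strongly connected component, lead every non-sink into it, and lead it to the appropriate sinks. Our Section~\ref{sec:large} replaces all four steps. With many players, the dichotomy that a vertex is reached either from few vertices or from all non-sinks already appears in \citet[Theorem~3]{JSST23}.

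The ingredients of Section~\ref{sec:large} have classical counterparts. If the backward search is viewed as an epidemic, then Lemma~\ref{lem:mean} is an analogue of the Wald-type identities for its final size \citep{Ball86,PL90}. The entropy inequality is due to \citet{Han78}; for the use of entropy in isoperimetric problems on product graphs, see \citet*[Chapter~4]{BLM13} and \citet{DS25}. The change of measure in Lemma~\ref{lem:weight} is the usual one from the Gibbs variational principle.

\section{Random best-response graphs}\label{sec:random}

A \emph{line in dimension $i$} is a set of $k$ vertices of $[k]^n$ that agree outside coordinate $i$. Each vertex lies on $n$ lines, and two distinct lines share at most one vertex. To form the random directed graph $\Lnk$, give each line an independent, uniformly random \emph{winner} among its vertices, and draw an edge to the winner from each other vertex of the line. Thus a vertex is a sink exactly when it wins all $n$ of its lines.

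This is the best-response graph of a uniformly random generic game. Indeed, the players' preferences are independent, and the law of player $i$'s preferences is unchanged when the lines in dimension $i$ are each permuted separately.

\begin{theorem}\label{thm:main}
Let $X$ be the number of sinks of $\Lnk$ that every non-sink can reach, and let $Y$ be the number of other sinks. For all fixed integers $a,b\geq0$,
\[
\lim_{k\to\infty}\ \sup_{n\geq3}\ \left|\Prob(X=a,\,Y=b)-\frac{e^{-1}(1-p_n)^a\,p_n^b}{a!\,b!}\right|=0.
\]
\end{theorem}

This contains Theorem~4 of \citet{JSST26}, which assumes $n\leq k^{1/2-\varepsilon}$; they treat larger $n$ in their Theorem~5. It also gives Theorem~\ref{thm:games}. Indeed, it shows that $(X,Y)$ is within total variation distance $o(1)$ of a pair of independent Poisson variables with means $1-p_n$ and $p_n$, uniformly in $n\geq3$. Hence
\[
\rho(n,k)=\frac{\Prob(X\geq1,\,Y=0)}{\Prob(X+Y\geq1)}
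=\frac{(1-e^{p_n-1})e^{-p_n}}{1-e^{-1}}+o(1).
\]

\section{Proof of Theorem \ref{thm:main}}\label{sec:overview}

We first state three lemmas, and then deduce the theorem from them. All logarithms are natural.

The \emph{basin} $B(x)$ of a sink $x$ is the set of vertices that can reach $x$. For a set $I$ of sinks, let $N(I)$ be the number of lines whose winner can reach some vertex of $I$, and write $N(x)=N(\{x\})$. The basin of $x$ is the union of the lines counted by $N(x)$, so
\begin{equation}\label{eq:lines}
kN(x)/n\leq|B(x)|\leq kN(x).
\end{equation}

Call a set $R$ of vertices \emph{scattered} if no two of them share a line. Only scattered sets can consist of sinks, and a scattered set $R$ does so with probability $k^{-n|R|}$. We write $\Prob_R$ for the law conditioned on this event, and $\Prob_x$ when $R=\{x\}$. Under $\Prob_R$, the lines that miss $R$ still have independent uniform winners.

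The first two lemmas determine how often basins are small, for fixed and for growing $n$ respectively.

\begin{lemma}\label{lem:branching}
Fix $n\geq3$, $r\geq1$ and $c>0$. As $k\to\infty$,
\[
\Prob_R\big(N(I)\leq c\log k\big)=p_n^{|I|}+o(1),
\]
uniformly over scattered sets $R$ of size $r$ and subsets $I\subseteq R$.
\end{lemma}

\begin{lemma}\label{lem:growth}
For all $n\geq3$ and $k\geq2$, with probability at least $1-ne^{-n/32}$ every sink $x$ has $|B(x)|\geq k(5/4)^{\lfloor n/2\rfloor}$.
\end{lemma}

The third lemma is the main step. We have not tried to optimise its constants.

\begin{lemma}\label{lem:large}
Let $n\geq3$, $k\geq e^{100}$ and $u>0$. The probability that some sink has a basin which contains at least $u$ vertices but omits a non-sink is at most
\[
2k^{-1/40}+\exp\left(-\frac{u}{4000\,n^2k}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\to\infty$ with $n=n(k)\geq3$ arbitrary. By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$. A vertex shares a line with at most $nk=o(k^n)$ vertices. So, for fixed $r$, the number of ordered scattered sets of size $r$ is $(1-o(1))k^{nr}$, and the expected number of ordered $r$-tuples of distinct sinks tends to~$1$.

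Suppose that $n\to\infty$. By the method of moments (Lemma~\ref{lem:moments}), $X+Y$ converges in distribution to $\Poi(1)$. Lemmas~\ref{lem:growth} and~\ref{lem:large}, with $u=k(5/4)^{\lfloor n/2\rfloor}$, give $\Prob(Y=0)\to1$. Since $p_n\to0$, this proves the claim.

Now suppose that $n$ is constant. Call a sink $x$ \emph{small} if $N(x)\leq\log k$ and \emph{large} otherwise, and let $X'$ and $Y'$ count the large and the small sinks respectively. Each line holds at most one sink, so there are at least $k^n-k^{n-1}>k\log k$ non-sinks. By~\eqref{eq:lines}, the basin of a small sink cannot contain them all. By~\eqref{eq:lines} and Lemma~\ref{lem:large} with $u=(k\log k)/n$, with probability $1-o(1)$ the basin of every large sink does contain them all. Hence $(X,Y)=(X',Y')$ with probability $1-o(1)$.

Fix $a,b\geq0$ with $r=a+b\geq1$, let $R$ be an ordered scattered set of size $r$, and work under $\Prob_R$. For $I\subseteq R$,
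\[
N(I)\leq\log k\quad\Longrightarrow\quad\text{all sinks in $I$ are small}\quad\Longrightarrow\quad N(I)\leq r\log k,
\]
so by Lemma~\ref{lem:branching} the middle event has probability $p_n^{|I|}+o(1)$. By inclusion--exclusion, the first $a$ vertices of $R$ are large and the last $b$ are small with probability $(1-p_n)^ap_n^b+o(1)$. Multiplying by $k^{-nr}$ and summing over $R$ gives
\[
\E\big[(X')_a(Y')_b\big]\to(1-p_n)^ap_n^b,
\]
where $(t)_a=t(t-1)\cdots(t-a+1)$. The method of moments finishes the proof.
\end{proof}

\section{Probabilistic preliminaries}\label{sec:prelim}

We collect the standard facts that we use. The first is the method of moments \citep[Theorem~1.23]{Bol01}.

\begin{lemma}\label{lem:moments}
Let $(X_k,Y_k)$ be pairs of non-negative integer random variables, and let $\alpha,\beta\geq0$. If $\E[(X_k)_a(Y_k)_b]\to\alpha^a\beta^b$ for all integers $a,b\geq0$, then $(X_k,Y_k)$ converges in distribution to a pair of independent Poisson variables with means $\alpha$ and~$\beta$.
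\end{lemma}

Next come the Chernoff bound \citep[Theorem~4.5]{MU17} and the inequality of \citet{LeCam60}. We have combined the latter with the fact that the total variation distance between two Poisson laws is at most the difference of their means.

\begin{lemma}\label{lem:bernoulli}
Let $Z$ be a sum of independent Bernoulli variables with means $q_1,\dots,q_t$. Then
\begin{enumerate}
\item[(i)] $\Prob(Z\leq\E Z/2)\leq e^{-\E Z/8}$, and
\item[(ii)] $d_{\mathrm{TV}}(Z,\Poi(\lambda))\leq\sum_jq_j^2+|\E Z-\lambda|$ for every $\lambda>0$.
\end{enumerate}
\end{lemma}

Finally, we need Han's inequality for a uniform distribution. Write $\ell_i(y)$ for the line through $y$ in dimension $i$.

\begin{lemma}\label{lem:han}
Every non-empty $A\subseteq[k]^n$ satisfies
\[
\frac1{|A|}\sum_{y\in A}\sum_{i=1}^n\log|\ell_i(y)\cap A|\leq\log|A|.
\]
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $A$, and let $H$ denote entropy. The left side equals $\sum_iH(Z_i\mid Z_j:j\neq i)$. Conditioning cannot increase entropy, so this is at most $\sum_iH(Z_i\mid Z_j:j<i)=H(Z)=\log|A|$.
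\end{proof}

\section{The probability that a basin is small}\label{sec:small}

\begin{proof}[Proof of Lemma~\ref{lem:branching}]
We search backwards from all of $I$ at once. At the start, the $n|I|$ lines through $I$ are \emph{found}. In each step we \emph{process} a found line $\ell$ that has not been processed before: every line whose winner lies on $\ell$ is declared found. If run to the end, this search finds exactly the lines counted by $N(I)$. In particular, it never finds a line through $R\setminus I$. Put $K=c\log k$, and stop when more than $K$ lines have been found or none is left to process. This takes at most $K$ steps and decides whether $N(I)\leq K$.

Condition on the history before a step that processes $\ell$. The unfound lines that miss $R$ have independent winners. Each winner is uniform on those vertices of its line that lie on no previously processed line, and there are at least $k-K$ such vertices. So the $(n-1)k$ lines that cross $\ell$ are newly found independently, each with probability at most $1/(k-K)$. The probability is at least $1/k$ unless the line is already found, meets $R$, or crosses $\ell$ at a vertex of a previously processed line. There are at most $K+nr+(n-1)K$ such exceptions.

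The number of newly found lines therefore has conditional mean $n-1+O(K/k)$. By Lemma~\ref{lem:bernoulli}(ii), its conditional law is within $O(K/k)$ of $\Poi(n-1)$ in total variation. Let $T$ be the total population of a Galton--Watson process with $n|I|$ ancestors and offspring distribution $\Poi(n-1)$. Coupling the two processes step by step gives
\[
\Prob_R(N(I)\leq K)=\Prob(T\leq K)+O(K^2/k).
\]
The right side tends to $\Prob(T<\infty)=(\eta_{n-1})^{n|I|}=p_n^{|I|}$.
\end{proof}

When $n$ is large, it is enough to add the dimensions one at a time.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix a vertex $x$ and work under $\Prob_x$. Let $B_i$ be the set of vertices that can reach $x$ using only edges in the first $i$ dimensions. It contains $i$ lines through $x$, so $|B_i|\geq\max\{k,ik/2\}$.

Let $n/2\leq i<n$, and condition on the winners in the first $i$ dimensions, which determine $B_i$. The vertices of $B_i$ agree in coordinate $i+1$, so they lie on distinct lines in dimension $i+1$. They win these lines independently, each with probability at least $1/k$. By Lemma~\ref{lem:bernoulli}(i), at least $|B_i|/(2k)$ of them win, except with probability at most $e^{-|B_i|/(8k)}\leq e^{-n/32}$. Each such winner adds $k-1\geq k/2$ new vertices to $B_{i+1}$, and so $|B_{i+1}|\geq\frac54|B_i|$.

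There are $\lfloor n/2\rfloor$ values of $i$, so $|B(x)|\geq k(5/4)^{\lfloor n/2\rfloor}$ except with probability at most $ne^{-n/32}$. Now sum over the $k^n$ vertices $x$, each of which is a sink with probability $k^{-n}$.
\end{proof}

\section{Large basins contain every non-sink}\label{sec:large}

In this section we prove Lemma~\ref{lem:large}. For a set $A\subseteq[k]^n$ and a set $D$ of lines, define the \emph{weight}
\[
W_A(D)=\prod_{\ell\in D}\frac{k}{|\ell\cap A|}
\]
if $A$ meets every line of $D$, and $W_A(D)=0$ otherwise.

\subsection{The complement of a basin has small mean weight}

\begin{lemma}\label{lem:mean}
Fix a vertex $x$ and, under $\Prob_x$, let $F=[k]^n\setminus B(x)$. Then $\E_xW_F(D)\leq1$ for every fixed set $D$ of lines.
\end{lemma}

\begin{proof}
Lines through $x$ miss $F$, so we may assume that $D$ contains none of them. Let $F'$ be the set of vertices that cannot reach $x$ once the edges inside the lines of $D$ are deleted. Then $F'$ is independent of the winners of the lines of $D$.

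Suppose that $F=A$, where $A$ meets every line of $D$. No edge leaves $F$, so each line of $D$ has its winner in $A$. The deleted edges end at these winners, so they lie on no path to $x$, and therefore $F'=A$. Thus
\[
\Prob_x(F=A)\leq\Prob_x(F'=A)\prod_{\ell\in D}\frac{|\ell\cap A|}{k}.
\]
It follows that $\Prob_x(F=A)W_A(D)\leq\Prob_x(F'=A)$ for every set $A$, and we sum over~$A$.
\end{proof}

\subsection{Random pairs give large weight}

We now choose $D$ at random, without reference to $A$, so as to make $W_A(D)$ large on average. To motivate the choice, let $A$ be the box $[\alpha k]^n$, where $0<\alpha<1$, and let $D$ consist of the $2n-1$ lines through a random pair of distinct collinear vertices. The pair lies in $A$ with probability about $\alpha^{n+1}$, and the weight is then $\alpha^{-(2n-1)}$. The product is $\alpha^{2-n}$, which exceeds $1$ exactly when $n\geq3$. Han's inequality will extend this gain to other sets, and using many pairs will amplify it.

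For a non-empty set $A\subseteq[k]^n$, let $\nu_A$ be the law of the following random pair $(y,z)$. Choose $y$ uniformly from $A$. With probability $1/2$, put $z=y$. Otherwise choose $i\in[n]$ uniformly, and then choose $z$ uniformly from $\ell_i(y)\cap A$. Let $\mu=\nu_{[k]^n}$. Take $m$ independent pairs with law $\mu$, and let $D_m$ be the set of all lines that contain a vertex of one of these pairs.

A vertex of $A$ is \emph{isolated} if it shares no line with another vertex of $A$.

\begin{lemma}\label{lem:weight}
Let $n\geq3$, $k\geq e^{100}$ and $m\geq1$. If $A\subseteq[k]^n$ is non-empty, has no isolated vertex, and satisfies $|A|\geq100nk(m-1)$, then
\[
\E\,W_A(D_m)\geq\left(\frac{k^n}{|A|}\right)^{m/(20n)}.
\]
\end{lemma}

\begin{proof}
Define the following non-negative functions of $y\in A$:
\[
a_i(y)=|\ell_i(y)\cap A|,\qquad
\theta_i=1-\frac1{a_i},\qquad
g_i=\log\frac{k}{a_i},\qquad
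g=\sum_{i=1}^ng_i.
\]
Write $\avg{\cdot}$ for the average over $A$, and put $G=\avg{g}$ and $h=\log(k^n/|A|)$. Lemma~\ref{lem:han} says that $G\geq h$.

Let $\nu=\nu_A$, and let $\E_\nu$ denote expectation when the $m$ pairs $(y_j,z_j)$ that define $D_m$ are drawn from $\nu$ instead of $\mu$. Restricting to the support of $\nu$ and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,W_A(D_m)\geq\E_\nu\Bigg[W_A(D_m)\prod_{j=1}^m\frac{\mu(y_j,z_j)}{\nu(y_j,z_j)}\Bigg]
\geq\exp\big(\E_\nu\log W_A(D_m)-m\kappa\big),
\end{equation}
where $\kappa=\sum\nu\log(\nu/\mu)$ is the relative entropy of $\nu$ with respect to $\mu$. We first compare $\kappa$ with $\sigma=\E_\nu\log W_A(D_1)$, and then pass from one pair to $m$ pairs.

\medskip\noindent\emph{The weight of one pair.}
The non-zero values of $\nu$ are
\[
\nu(y,y)=\frac{1}{2|A|}\bigg(1+\frac1n\sum_i\frac1{a_i(y)}\bigg)
\qquad\text{and}\qquad
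\nu(y,z)=\frac1{2n|A|\,a_i(z)},
\]
where $y,z\in A$ and, in the second formula, $y$ and $z$ differ in coordinate $i$ only. So $\nu$ is symmetric, and both of its marginals are uniform on $A$. For given $z$ and $i$, the pairs $(y,z)$ that differ in coordinate $i$ have total mass $\theta_i(z)/(2n|A|)$. The lines through $y$ always contribute $g(y)$ to $\log W_A(D_1)$, and for these pairs the remaining lines through $z$ contribute $g(z)-g_i(z)$. Hence
\begin{equation}\label{eq:sigma}
\sigma=G+\frac1{2n}\Big\langle\sum_i\theta_i(g-g_i)\Big\rangle\leq2G.
\end{equation}

\medskip\noindent\emph{The cost of one pair.}
If $y,z\in A$ differ in coordinate $i$ only, then $\log(\nu(y,z)/\mu(y,z))=h+g_i(z)$. On the diagonal,
\[
\log\frac{\nu(y,y)}{\mu(y,y)}-h
=\log\frac{1+\frac1n\sum_i1/a_i(y)}{1+1/k}
\leq\frac1n\sum_i\left(\frac1{a_i(y)}-\frac1k\right)
\leq\frac{g(y)}{n\log k}.
\]
The last step holds because $1/a_i-1/k=(e^{g_i}-1)/k$ and, by convexity, $e^t-1\leq kt/\log k$ for $0\leq t\leq\log k$. Hence
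\begin{equation}\label{eq:kappa}
\kappa\leq h+\frac{G}{n\log k}+\frac1{2n}\Big\langle\sum_i\theta_ig_i\Big\rangle.
\end{equation}

\medskip\noindent\emph{The weight exceeds the cost.}
Fix a vertex of $A$. It is not isolated, so $\sum_i\theta_i\geq1/2$. Both $\theta_i$ and $g-2g_i$ are larger for the indices $i$ with larger $a_i$, so Chebyshev's sum inequality gives
\[
\sum_i\theta_i(g-2g_i)\geq\Big(\sum_i\theta_i\Big)\cdot\frac1n\sum_i(g-2g_i)
=\Big(\sum_i\theta_i\Big)\Big(1-\frac2n\Big)g\geq\frac g6.
\]
This is where we need $n\geq3$. Subtracting \eqref{eq:kappa} from \eqref{eq:sigma}, and using $G\geq h$ and $\log k\geq100$, we obtain
\begin{equation}\label{eq:gain}
\sigma-\kappa\geq\frac G{12n}-\frac G{100n}.
\end{equation}

\medskip\noindent\emph{Many pairs.}
Let $q_\ell$ be the probability that a line $\ell$ contains a vertex of a pair drawn from $\nu$. The marginals are uniform, so $q_\ell\leq2k/|A|$. By the assumption on $|A|$, when $m$ pairs are drawn from $\nu$ the line $\ell$ belongs to $D_m$ with probability at least
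\[
mq_\ell-\binom m2q_\ell^2\geq\Big(1-\frac1{100n}\Big)mq_\ell.
\]
Multiply by $\log(k/|\ell\cap A|)\geq0$ and sum over the lines that meet $A$. Since $\sigma\leq2G$, this gives
\[
\E_\nu\log W_A(D_m)\geq\Big(1-\frac1{100n}\Big)m\sigma\geq m\sigma-\frac{mG}{50n}.
\]
By \eqref{eq:gain}, the exponent in \eqref{eq:jensen} is therefore at least
\[
\frac{mG}{n}\Big(\frac1{12}-\frac1{100}-\frac1{50}\Big)\geq\frac{mh}{20n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:large}}

\begin{proof}
Fix a vertex $x$ and work under $\Prob_x$. Let $F=[k]^n\setminus B(x)$, and let $C$ be obtained from $F$ by removing its isolated vertices. If $F$ contains a non-sink, then it also contains an out-neighbour of that non-sink, so $C\neq\emptyset$. It is therefore enough to bound $\Prob_x(1\leq|C|\leq k^n-u)$.

The set $C$ has no isolated vertex. Moreover, $\ell\cap C=\ell\cap F$ for every line $\ell$ that meets $C$, so $W_C(D)\leq W_F(D)$ for all $D$. Given $0<s\leq t\leq k^n$, put $m=\lceil s/(100nk)\rceil$ and choose $D_m$ independently of the graph. Conditioning on $D_m$ and applying Lemma~\ref{lem:mean} shows that $W_C(D_m)$ has mean at most $1$. By Lemma~\ref{lem:weight}, its conditional mean given $C$ is at least $(k^n/t)^{m/(20n)}$ whenever $s\leq|C|\leq t$. Markov's inequality now gives
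\[
\Prob_x(s\leq|C|\leq t)\leq\left(\frac t{k^n}\right)^{\lceil s/(100nk)\rceil/(20n)}.
\]
We apply this to three ranges, the last of which may be empty:
\begin{align*}
\Prob_x\big(1\leq|C|\leq k^{n/2}\big)&\leq k^{-1/40},\\
\Prob_x\big(k^{n/2}\leq|C|\leq k^n/2\big)&\leq2^{-k^{n/2-1}/(2000n^2)}\leq2^{-\sqrt k/18000}\leq k^{-1/40},\\
\Prob_x\big(k^n/2\leq|C|\leq k^n-u\big)&\leq\exp\left(-\frac u{k^n}\cdot\frac{k^{n-1}}{4000n^2}\right)=\exp\left(-\frac{u}{4000\,n^2k}\right).
\end{align*}
In the second line we used $k\geq e^{100}$ and the fact that $k^{n/2-1}/n^2$ increases with $n\geq3$. Adding the three bounds, multiplying by the probability $k^{-n}$ that $x$ is a sink, and summing over the $k^n$ vertices $x$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ball(1986)]{Ball86}
F.~Ball.
A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models.
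\emph{Advances in Applied Probability}, 18:289--310, 1986.

\bibitem[Bollob\'as(2001)]{Bol01}
B.~Bollob\'as.
\emph{Random Graphs}.
Cambridge University Press, second edition, 2001.

\bibitem[Boucheron et~al.(2013)Boucheron, Lugosi, and Massart]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Diskin and Samotij(2025)]{DS25}
S.~Diskin and W.~Samotij.
Isoperimetry in product graphs.
\emph{Electronic Journal of Combinatorics}, 32(3):P3.12, 2025.

\bibitem[Han(1978)]{Han78}
T.~S. Han.
Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control}, 36:133--156, 1978.

\bibitem[Hart and Mas-Colell(2006)]{HM06}
S.~Hart and A.~Mas-Colell.
Stochastic uncoupled dynamics and Nash equilibrium.
\emph{Games and Economic Behavior}, 57:286--303, 2006.

\bibitem[Johnston et~al.(2023)Johnston, Savery, Scott, and Tarbush]{JSST23}
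T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush.
Game connectivity and adaptive dynamics.
arXiv:2309.10609, 2023. Theorem numbers refer to the version of 3 June 2026.

\bibitem[Johnston et~al.(2026)Johnston, Savery, Scott, and Tarbush]{JSST26}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush.
Game connectivity and adaptive dynamics in many-action games.
arXiv:2601.05965, 2026.

\bibitem[Le~Cam(1960)]{LeCam60}
L.~Le~Cam.
An approximation theorem for the Poisson binomial distribution.
\emph{Pacific Journal of Mathematics}, 10:1181--1197, 1960.

\bibitem[Mitzenmacher and Upfal(2017)]{MU17}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, second edition, 2017.

\bibitem[Picard and Lef\`evre(1990)]{PL90}
P.~Picard and C.~Lef\`evre.
A unified analysis of the final size and severity distribution in collective Reed--Frost epidemic processes.
\emph{Advances in Applied Probability}, 22:269--294, 1990.

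\bibitem[Young(2004)]{Young04}
H.~P. Young.
\emph{Strategic Learning and its Limits}.
Oxford University Press, 2004.

\end{thebibliography}

\end{document}
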